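\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}
\title{Betti Numbers and Euler Characteristic of Multivariate Jumps below the Localization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the jump set of a signal on $[0,1]^d$, $d\geq 2$, observed on a regular grid in Gaussian noise. Its $\mu$-reach is bounded below by a small number $R$, so that it may have of the order of $m=R^{-d}$ holes. The signal-to-noise ratio $\lambda$ in a cube of side $R$ is at most one, so that it cannot be located. Assuming that the model parameters are known and that the grid resolves the scale $R$, we determine when its Betti numbers can still be estimated with error $o(m)$. This is possible exactly when $\lambda\log m\to\infty$ for signals of arbitrary amplitude, and exactly when $\lambda=m^{-o(1)}$ for signals bounded by a fixed multiple of the minimal jump. In the second case the minimax error is of order $m\min(1,\log(e/\lambda)/\log m)$ for $\beta_0$ and $\beta_{d-1}$, and for all Betti numbers if $d=3$ (for $d=2$ the lower bound requires $\lambda\leq\log^{-2}m$). For signals with two known levels and a jump set of reach at least $R$, the Euler characteristic of the foreground is, up to a factor, the only linear combination of its Betti numbers that can be estimated when $\lambda=m^{-\gamma}$, $\gamma>0$. The critical exponent is $\gamma=1/(d+1)$, even for counting disjoint, nearly spherical ellipsoids.
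\end{abstract}

\section*{Introduction}
Images of cells, pores or bubbles are often summarized by a few topological counts, such as the number of objects, tunnels and cavities. These images may contain very many features, each of which is buried in noise. \citet{Giri} meet this difficulty in cosmology, for example. We study it in the regression model
\begin{equation}
X_i=f(x_i)+\sigma\varepsilon_i,\qquad 1\leq i\leq n=N^d,
\label{eq:model}
\end{equation}
where the $x_i$ form the regular grid of step $1/N$ in $[0,1]^d$ and the $\varepsilon_i$ are independent standard Gaussian variables. The object of interest is the set $D_f$ of discontinuities of $f$, which we call its jump set.

The location of $D_f$ is a classical subject, see \citet{KT} and \citet{Qiu}. \citet{Henneuse} describes the regularity of $D_f$ by a lower bound $R$ on its $\mu$-reach, which allows corners and multiple points. He estimates $D_f$ in Hausdorff distance by histogram differences, and deduces estimators of its homology and of the persistence diagram of its offsets. If $l$ is the minimal jump, his calibration applies when
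$$\lambda=nR^dl^2/\sigma^2$$
exceeds a multiple of $\log n$. The same order of operations, in which an object is first approximated and its topology is then read from the approximation, underlies homology inference for manifolds \citep{NSW,Bala} and for level sets \citep{BMT}. The lower bounds of \citet{Bala} concern exact recovery, for which a single missed feature is a failure. They leave open whether holes can be counted, up to a small proportion of their possible number, when none of them can be seen.

Other problems suggest that they can. Non-smooth functionals of a Gaussian mean can be estimated when the mean itself cannot \citep{LNS,CaiLow,CV}, and the same holds for the support size of a distribution \citep{WuYang}. In multi-target detection, a motif repeated many times is recovered from autocorrelations although its occurrences cannot be found \citep{Bendory}. The work closest to ours is that of \citet{KW}, who count the components of a graph from the subgraph induced by a random sample of vertices. For chordal graphs they show that an unbiased alternating sum of clique counts is optimal, and for graphs with long cycles they obtain a nearly linear lower bound by comparing one cycle with two. In their model, what is sampled is observed exactly. In (\ref{eq:model}) no local configuration is observed, the levels of the signal are unknown, and the unknown object varies in a continuum of embedded shapes.

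\subsection*{Contribution}
Let $m=R^{-d}$, which is the order of the largest possible Betti number of $D_f$. We work in the regime $\lambda\leq 1$, with known parameters, a grid that resolves the scale $R$, and jumps that stay away from the boundary of the cube. We call a topological count \emph{estimable} if it can be estimated with error $o(m)$, uniformly over the class of signals. Locating $D_f$ requires $\lambda\gtrsim\log m$. The thresholds for counting are much lower.
\begin{center}
\begin{tabular}{lll}
\hline
Signals & Target & Threshold\\
\hline
$\mu$-reach $\geq R$, any amplitude & each Betti number of $D_f$ & $\lambda\log m\to\infty$\\
$\mu$-reach $\geq R$, $\|f\|_\infty\lesssim l$ & each Betti number of $D_f$ & $\lambda=m^{-o(1)}$\\
$f=l\one_A$, reach of $\partial A\geq R$ & Euler characteristic of $A$ & $\lambda=m^{-1/(d+1)+o(1)}$\\
\hline
\end{tabular}
\end{center}
The first two conditions are necessary and sufficient, in every dimension $d\geq2$, in every degree and for every $\mu\in(0,1]$. For bounded signals we also find the minimax rate up to constants, for $\beta_0$ and $\beta_{d-1}$ and, if $d=3$, for $\beta_1$. In the plane this requires $\lambda\leq\log^{-2}m$.

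The third line gives the critical exponent for the Euler characteristic. It is attained by an explicit unbiased estimator. The lower bound rests on Cayley's identity for symmetric determinants, from which we build two populations of ellipsoids that have different sizes and almost the same correlations up to order $d$. We also show that no other linear combination of the Betti numbers of $A$ is estimable at a polynomially small $\lambda$. This is a statistical counterpart of the theorem of \citet{MP} that topological predicates of finite order are functions of the Euler characteristic. To our knowledge, these are the first minimax results on the topology of a jump set that cannot be located.

Section \ref{sec:frame} introduces the framework and Section \ref{sec:jumps} records the limit of localization. Sections \ref{sec:hom}, \ref{sec:euler} and \ref{sec:ph} treat Betti numbers, the Euler characteristic and persistent homology. All proofs are given in the appendix.

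\section{Framework}
\label{sec:frame}
Let $d\geq2$. For a compact set $D\subset\R^d$, write $d_D$ for the distance to $D$ and $D^r=\{x\in\R^d:d_D(x)\leq r\}$. For $x\notin D$, let $\theta_D(x)$ be the center of the smallest ball containing the points of $D$ nearest to $x$. For $\mu\in(0,1]$, the $\mu$-reach of $D$ \citep{CCL} is at least $R$ if
$$\|x-\theta_D(x)\|\geq\mu\, d_D(x)\quad\text{whenever } 0<d_D(x)<R.$$
For $\mu=1$ this is the reach of \citet{Federer}. We write $d_H$ for the Hausdorff distance, $\beta_s$ for the $s$-th Betti number over a fixed field, and $\chi=\sum_s(-1)^s\beta_s$.

For $B\in[1,\infty]$, let $\cF_B$ be the class of functions $f:[0,1]^d\to\R$ with the following properties.
\begin{itemize}
\item \textbf{A1.} The set $[0,1]^d\setminus D_f$ is dense in $[0,1]^d$ and is a finite union of disjoint relatively open sets $M_j$. If $x,y$ lie in the same $M_j$ and $\|x-y\|\leq R$, then $|f(x)-f(y)|\leq l/8$.
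\item \textbf{A2.} $\|f\|_\infty\leq Bl$. This is no restriction if $B=\infty$.
\item \textbf{A3.} $D_f$ has $\mu$-reach at least $R$, and $D_f\subset[R,1-R]^d$. It may be empty.
\item \textbf{A4.} At each $x\in D_f$, the upper and lower limits of $f(y)$, as $y\to x$ with $y\notin D_f$, differ by at least $l$.
\end{itemize}
For $B=\infty$ this is a version of the class of \citet{Henneuse}. His modulus of continuity $\omega$ enters only through $\omega(R)\leq l/8$. We add the margin in \textbf{A3} to exclude arbitrarily thin regions along the boundary of the cube.

We also consider the class $\cS$ of two-level signals $f=l\one_A$. Here $A\subset[R,1-R]^d$ is a compact domain, possibly empty or disconnected, whose boundary $D_f=\partial A$ is a $C^1$ hypersurface of reach at least $R$. We have $\cS\subset\cF_B$ for all $\mu$ and $B$.

The parameters $d,\mu,B$ are fixed, while $N,\sigma,l,R$ may vary. All of them are known. Recall that
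$$m=R^{-d},\qquad \lambda=nR^dl^2/\sigma^2.$$
\textbf{Throughout the paper} we assume that $m$ is large enough and that $NR\geq C_0$, for a constant $C_0$ depending on $d$ and $\mu$. \textbf{From Section \ref{sec:hom} on we also assume that $\lambda\leq1$.} The constants $c,C$, the constants hidden in $\lesssim$ and $\asymp$, and the lower bound on $m$ depend only on the quantities declared fixed. The normalized minimax risk of a functional $\tau$ over a class $\mathcal G$ is
$$\cR(\tau,\mathcal G)=\inf_{\hat\tau}\sup_{f\in\mathcal G}\frac1m\,\E\,|\hat\tau-\tau(f)|.$$
We shall see that $\beta_s(D_f)\lesssim m$ on $\cF_\infty$, so that a risk of order one is the trivial one.

\section{Jumps estimation}
\label{sec:jumps}
We first record that localization and exact homology recovery both fail well before $\lambda$ drops to one. The argument is standard and is given in Appendix \ref{app:lower}.
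\begin{prp}
\label{prp:loc}
There is $c>0$ such that, if $\lambda\leq c\log m$, all estimators $\hat D$ and $\hat\beta$ satisfy
$$\sup_{f\in\cS,\ D_f\neq\emptyset}\mathbb P\left(d_H(\hat D,D_f)\geq\tfrac18\right)\geq\tfrac13,\qquad \sup_{f\in\cS}\mathbb P\left(\hat\beta\neq\beta_0(D_f)\right)\geq\tfrac13.$$
\end{prp}

\section{Homology inference}
\label{sec:hom}
Our rates are expressed in terms of
$$K=\frac{\log m}{\Lambda},\qquad\text{where}\qquad \Lambda=\begin{cases}\log(e/\lambda)&\text{if }B<\infty,\\ 1/\lambda&\text{if }B=\infty.\end{cases}$$
Up to a constant, $K$ is the number of cells of side $R$ in the largest patterns whose frequency our procedure estimates.

The estimator is built in three steps. We first apply the histogram differences of \citet{Henneuse} to the \emph{noiseless} signal. This gives a vector of unobserved bits that determines $\beta_s(D_f)$. We then approximate this function of the bits by a sum of about $m$ terms, each of which reads at most $k\asymp K$ bits. Finally we estimate each term with bias $O(1/k)$ and variance $e^{O(k\Lambda)}$. A single such estimate carries almost no information, but the noise averages out in their sum. The details are in Appendix \ref{app:upper}.

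\begin{thm}
\label{thm:upper}
Let $B\in[1,\infty]$ and $0\leq s\leq d-1$. Then
$$\cR(\beta_s(D_f),\cF_B)\lesssim\begin{cases}\min(1,K^{-1})&\text{if }s\in\{0,d-1\}\text{ or }d=3,\\ \min(1,K^{-1/d})&\text{otherwise.}\end{cases}$$
\end{thm}

The next result, proved in Appendix \ref{app:lower}, shows that $K$ is the right parameter.

\begin{thm}
\label{thm:lower}
Let $0\leq s\leq d-1$.
\begin{enumerate}
\item[(i)] Let $B<\infty$. If $d\geq3$, or if $d=2$ and $\lambda\leq\log^{-2}m$, then
$$\cR(\beta_s(D_f),\cF_B)\geq\cR(\beta_s(D_f),\cS)\gtrsim\min(1,K^{-1}).$$
\item[(ii)] Let $B=\infty$ and fix $K_0>0$. If $K\leq K_0$, then $\cR(\beta_s(D_f),\cF_\infty)\gtrsim1$.
\end{enumerate}
\end{thm}

If $B<\infty$ and $K$ is bounded, then $\lambda$ is polynomially small in $m$, and the restriction in (i) holds for large $m$. The two theorems therefore give the threshold in all cases.

\begin{crl}
\label{crl:betti}
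Let $d\geq2$, $\mu\in(0,1]$ and $0\leq s\leq d-1$. Consider a sequence of models with $m\to\infty$, $NR\geq C_0$ and $\lambda\leq1$. Then
\begin{align*}
\cR(\beta_s(D_f),\cF_\infty)\to0&\iff\lambda\log m\to\infty,\\
\cR(\beta_s(D_f),\cF_B)\to0&\iff\log(1/\lambda)=o(\log m)\qquad(1\leq B<\infty).
\end{align*}
\end{crl}

For example, let $\lambda=\exp(-\sqrt{\log m})$. No test can then tell, appreciably better than a coin toss, whether a given ball of radius $R$ and contrast $l$ is present. Yet the components of the jump set of a bounded signal can be counted with error of order $m/\sqrt{\log m}$, and this is optimal.

\section{Euler characteristic inference}
\label{sec:euler}
We now ask what remains estimable when $\lambda$ is a negative power of $m$. We work in the class $\cS$ and consider the topology of the foreground $A$. It determines the homology of the jump set, since the Mayer--Vietoris sequence and Alexander duality give
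\begin{equation}
\beta_s(\partial A)=\beta_s(A)+\beta_{d-1-s}(A),\qquad 0\leq s\leq d-1.
\label{eq:dual}
\end{equation}

Let $h=c_1R$ and let $\mathcal T$ be the Freudenthal triangulation of $\R^d$ with vertex set $h\Z^d$, in which each cube is cut into $d!$ simplices. Let $W_v$ be the cube of side $c_2h$ centered at the vertex $v$. Here $c_1$ and $c_2$ are small constants depending on $d$. If $W_v\subset[0,1]^d$, let $Y_v$ be the average of $X_i/l$ over $x_i\in W_v$. Otherwise let $Y_v=0$. Our estimator is
$$\hat\chi=\sum_{S\in\mathcal T}(-1)^{\dim S}\prod_{v\text{ vertex of }S}Y_v,$$
where the sum runs over the simplices of all dimensions. This is the usual formula for the Euler characteristic of a binary image, applied to local averages \emph{without thresholding them}. It is computed in time $O(n)$. It is an analogue of the clique count estimator of \citet{KW}. In the plane, \citet{LR} has already expressed $\chi$ through third-order correlations.

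\begin{thm}
\label{thm:chi}
For every $f=l\one_A\in\cS$, we have $\E\hat\chi=\chi(A)$ and $\operatorname{Var}\hat\chi\lesssim m\lambda^{-(d+1)}$. Consequently,
$$\cR(\chi(A),\cS)\lesssim\min\left(1,(m\lambda^{d+1})^{-1/2}\right).$$
\end{thm}

At low signal-to-noise ratio, the exponent of $\lambda$ is governed by the lowest order of correlations that determines the target, as in multi-reference alignment \citep{BNR}. One might hope that a lower order than $d+1$ suffices for very simple shapes. For $\eta\in(0,1)$, let $\cS_\eta\subset\cS$ consist of the signals for which $A$ is a disjoint union of ellipsoids with all semi-axes in $[(2-\eta)R,(2+\eta)R]$. On this class, $\chi(A)=\beta_0(D_f)$ is the number of ellipsoids.

\begin{thm}
\label{thm:ell}
Fix $\eta\in(0,1)$. There is $\lambda_0=\lambda_0(d,\eta)>0$ such that, for $\lambda\leq\lambda_0$,
$$\cR(\chi(A),\cS_\eta)\gtrsim\min\left(1,(m\lambda^{d+1-\eta})^{-1/2}\right).$$
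\end{thm}

The geometric reason is that any $d$ points lie in a hyperplane, so that correlations of order at most $d$ only see hyperplane sections. It is known in stereology that sections do not determine a population of ellipsoids \citep{Cruz}. We need more, namely two populations of different sizes that are densely packed, confined to a small box, and whose correlations agree up to a polynomially small error. Theorems \ref{thm:chi} and \ref{thm:ell} are proved in Appendices \ref{app:chi} and \ref{app:ell}.

Every other combination of Betti numbers obeys the logarithmic lower bound of Section \ref{sec:hom}. For $\mathbf a=(a_0,\dots,a_{d-1})\in\R^d$, put $\tau_{\mathbf a}(A)=\sum_sa_s\beta_s(A)$.

\begin{thm}
\label{thm:only}
Fix $\mathbf a$ that is not a multiple of $((-1)^s)_{0\leq s<d}$. If $d\geq3$, or if $d=2$ and $\lambda\leq\log^{-2}m$, then
$$\cR(\tau_{\mathbf a}(A),\cS)\gtrsim\min\left(1,\frac{\log(e/\lambda)}{\log m}\right).$$
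\end{thm}

The proof is in Appendix \ref{app:lower}. Since $\eta$ is arbitrary in Theorem \ref{thm:ell}, the three results combine as follows.

\begin{crl}
\label{crl:chi}
Fix $\gamma>0$ and $\mathbf a\neq0$. Let $m\to\infty$ with $NR\geq C_0$ and $\lambda=m^{-\gamma}$.
\begin{itemize}
\item If $\tau_{\mathbf a}$ is a multiple of $\chi$ and $\gamma<1/(d+1)$, then $\cR(\tau_{\mathbf a}(A),\cS)=m^{-(1-(d+1)\gamma)/2+o(1)}$.
\item If $\tau_{\mathbf a}$ is not a multiple of $\chi$, or if $\gamma>1/(d+1)$, then $\cR(\tau_{\mathbf a}(A),\cS)$ stays bounded away from zero.
\end{itemize}
\end{crl}

In particular, $1/(d+1)$ is the critical exponent for counting the components of $A$ over the signals of $\cS$ whose components are all convex.

\section{Persistent homology inference}
\label{sec:ph}
The procedure of Section \ref{sec:hom} also applies to the offset filtration. For $0\leq u\leq u'$, let
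$$\beta_s^{u,u'}=\operatorname{rank}\left(H_s(D_f^{uR})\to H_s(D_f^{u'R})\right)$$
be the number of classes born by time $uR$ and still alive at time $u'R$. These numbers form the distribution function of the persistence diagram at scale $R$. We can estimate it up to an arbitrarily small shift of its arguments.

\begin{prp}
\label{prp:ph}
Let $B\in[1,\infty]$ and $0\leq s\leq d-1$. Fix $u,u',\eta$ with $0<\eta\leq u$ and $u+2\eta<u'$, and allow $C_0$ to depend on $\eta$. There is an estimator $\hat\beta_s^{u,u'}$ such that
$$\sup_{f\in\cF_B}\frac1m\,\E\operatorname{dist}\left(\hat\beta_s^{u,u'},\left[\beta_s^{u-\eta,u'+\eta},\ \beta_s^{u+\eta,u'-\eta}\right]\right)\lesssim\min(1,K^{-1/d}).$$
\end{prp}

\section{Conclusion}
Counting the holes of a jump set requires much less signal than locating it. We have determined how much is needed for each Betti number under a $\mu$-reach assumption, with or without a bound on the amplitude. For two-level signals of positive reach, we have shown that the Euler characteristic is the only linear combination of Betti numbers that tolerates a polynomially small signal-to-noise ratio, and we have found its critical exponent.

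Some rates above these thresholds remain open. For bounded signals and $d\geq4$, the risk for $1\leq s\leq d-2$ is only known to lie between $K^{-1}$ and $K^{-1/d}$. We do not have a matching lower bound on the rate for unbounded signals, or in the plane when $\lambda>\log^{-2}m$. For the Euler characteristic, we have not treated $\mu<1$ or the boundary case $\gamma=1/(d+1)$.

\appendix
\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prp:ph}}
\label{app:upper}
In all the appendices we divide the data by $l$, so that $l=1$ and $\lambda=(NR)^d/\sigma^2$. We allow randomized estimators, since averaging over the randomization does not increase our convex losses.

\subsection*{From the jump set to a vector of bits}
We use two known facts. The first follows from the gradient flow of the distance function \citep{Lieutier,CCL}. The second combines the reconstruction theorem of \citet{CCL,CCM}, which compares an offset of $P$ with the small offsets of $D$, and Theorem 12 of \citet{Kim}, which compares those with $D$.

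\begin{lmm}
\label{lmm:known}
Let $D$ be a compact set of $\mu$-reach at least $R$.
\begin{enumerate}
\item[(a)] If $0<d_D(y)\leq r<R$, there is a path of length at most $r/\mu$ from $y$ to a point $y'$ with $d_D(y')=r$, along which $d_D$ is non-decreasing.
\item[(b)] If $P$ is compact and $d_H(P,D)<\delta\leq\mu^2R/18$, then $P^{4\delta/\mu^2}$ is homotopy equivalent to $D$.
\end{enumerate}
\end{lmm}

Let $\rho=7\sqrt d/\mu$, and let $h$ be a fixed multiple of $R$ such that $2\rho h\leq\mu^2R/18$. Consider the half-open cubes $H$ of the grid $h\Z^d$ that are contained in $[0,1]^d$. If $C_0$ is large enough, each contains at least $(Nh/2)^d$ design points. Let $f_H$ and $X_H$ be the averages of $f(x_i)$ and of $X_i$ over these points.

Let $I$ be the set of ordered pairs $\alpha=(H,H')$ of distinct cubes whose centers are at distance at most $\rho h$. Then $|I|\lesssim m$. Put $z_\alpha=f_H-f_{H'}$ and let $y_\alpha$ be the center of $H$. For $b\in\{0,1\}^I$, put $P_b=\{y_\alpha:b_\alpha=1\}$. We call $b$ \emph{admissible} if
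$$|z_\alpha|\leq\tfrac14\ \Rightarrow\ b_\alpha=0\qquad\text{and}\qquad|z_\alpha|\geq\tfrac12\ \Rightarrow\ b_\alpha=1.$$

\begin{lmm}
\label{lmm:bits}
Let $f\in\cF_\infty$ and let $b$ be admissible. Then either $P_b$ and $D_f$ are both empty, or $d_H(P_b,D_f)<2\rho h$. In both cases $\beta_s(P_b^\kappa)=\beta_s(D_f)$ for $\kappa=8\rho h/\mu^2$.
\end{lmm}
\begin{proof}
Suppose that $b_\alpha=1$, with $\alpha=(H,H')$. The convex hull of $H\cup H'$ has diameter less than $2\rho h\leq R$. If it missed $D_f$, it would lie in a single $M_j$, and \textbf{A1} would give $|z_\alpha|\leq1/8$. Hence $d_{D_f}(y_\alpha)<2\rho h$.

Conversely, let $x\in D_f$. By \textbf{A4} there are points $p_1,p_2\notin D_f$ within distance $h$ of $x$ such that $f(p_1)-f(p_2)\geq3/4$. Apply Lemma \ref{lmm:known}(a) to $p_i$ with $r=2\sqrt dh$, and let $H_i$ be the cube containing the end point of the path. The union of the path and $H_i$ is connected and misses $D_f$. It lies in $[0,1]^d$ by \textbf{A3}, hence in a single $M_j$. Thus $|f_{H_i}-f(p_i)|\leq1/8$, and $f_{H_1}-f_{H_2}\geq1/2$. The center of $H_i$ is within $h+2\sqrt dh/\mu+\sqrt dh/2\leq\rho h/2$ of $x$. Therefore $\alpha=(H_1,H_2)$ belongs to $I$, $b_\alpha=1$ and $\|y_\alpha-x\|\leq\rho h/2$. The last claim follows from Lemma \ref{lmm:known}(b).
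\end{proof}

The data provide \emph{independent} observations of the $z_\alpha$. Indeed, let $X\sim\mathcal N(\theta,v_0)$ and let $W_1,\dots,W_p$ be auxiliary independent $\mathcal N(0,pv_0)$ variables with average $\overline W$. Then the variables $X+W_j-\overline W$ are independent with law $\mathcal N(\theta,pv_0)$. Each cube belongs to a bounded number of pairs. We split each $X_H$ in this way, take differences, and add noise to equalize the variances. This gives independent variables
\begin{equation}
Z_\alpha\sim\mathcal N(z_\alpha,v),\qquad\alpha\in I,\qquad v=C/\lambda\geq1.
\label{eq:Z}
\end{equation}

\subsection*{Approximation by decision trees}
A \emph{tree of depth $k$} is a function $\{0,1\}^I\to[-1,1]$ computed by reading at most $k$ distinct coordinates, each chosen according to the values already read. Two trees \emph{overlap} if some coordinate may be read by both. The count of small components in the next proof is the device of \citet{CRT}. See also \citet{Elek} for the local approximation of Betti numbers.

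\begin{lmm}
\label{lmm:trees}
Let $0<r\leq r'$ be fixed multiples of $h$, and let $\Psi(b)$ be the rank of $H_s(P_b^r)\to H_s(P_b^{r'})$. Then $\Psi\lesssim m$. For every integer $2\leq k\leq\log m$, there are $O(m)$ trees $\Psi_j$ of depth $k$, each overlapping $O(k^d)$ others, such that
$$\max_b\Big|\Psi(b)-\sum_j\Psi_j(b)\Big|\lesssim mk^{-1/d}.$$
If $r=r'$, and if $s\in\{0,d-1\}$ or $d=3$, the right-hand side can be replaced by $m/k$.
\end{lmm}
\begin{proof}
By the nerve theorem, $\Psi(b)=\dim\mathcal Z-\dim(\mathcal Z\cap\mathcal B)$. Here $\mathcal Z$ is the space of $s$-cycles of the \v{C}ech complex of $(y_\alpha)_{b_\alpha=1}$ at radius $r$, and $\mathcal B$ is the space of $s$-boundaries at radius $r'$. Each vertex belongs to $O(1)$ simplices, so changing one bit changes $\Psi$ by $O(1)$. In particular $\Psi\lesssim m$. We may therefore assume that $k$ exceeds any given constant.

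\emph{General case.} Cut $\R^d$ into cubic blocks of side $Lh$, where $L=\lfloor ck^{1/d}\rfloor$. Set to zero the $O(m/L)$ bits for which $y_\alpha$ is within distance $r'$ of the boundary of a block. This changes $\Psi$ by $O(m/L)$. The remaining balls in different blocks are disjoint, so the rank becomes a sum over the blocks. Each term is $O(L^d)$ and depends on $O(L^d)$ bits, which is at most $k$ for small $c$. Write it as a sum of $O(L^d)$ equal trees.

\emph{The case $r=r'$, $s=0$.} Here $\Psi$ counts the components of the intersection graph of the balls, which has bounded degree. Let $L=\lfloor ck\rfloor$. For each $\alpha$, define a tree that reads $b_\alpha$ and, if $b_\alpha=1$, explores the component of $\alpha$ until it is exhausted or more than $L$ vertices are found. The tree returns the inverse of the size of the component if this size is at most $L$. In all other cases it returns $0$. It reads $O(L)$ bits, all located within distance $O(Lh)$ of $y_\alpha$. The sum of these trees counts the components of size at most $L$, and there are at most $|I|/L$ other components.

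\emph{The case $r=r'$, $s=d-1$.} By Alexander duality, $\Psi$ counts the bounded components of $\R^d\setminus P_b^r$. Partition each cube of the grid $h\Z^d$ according to which of the closed balls of radius $r$ centered at the $y_\alpha$, $\alpha\in I$, contain a point. Call the connected components of the parts \emph{atoms}. They do not depend on $b$. There are $O(1)$ atoms in each cube, because the parts are semialgebraic sets of bounded complexity. Join two atoms if their union is connected, which defines a graph of bounded degree. The set $\R^d\setminus P_b^r$ is a union of atoms, membership of an atom is decided by $O(1)$ nearby bits, and the components of this set are those of the induced subgraph. Its bounded components lie in the convex hull of all the balls, which meets $O(m)$ atoms. We conclude by running the previous exploration from each of these atoms.

\emph{The case $r=r'$, $d=3$, $s=1$.} We have $\beta_1=\beta_0+\beta_2-\chi$. By the nerve theorem, $\chi(P_b^r)$ is a signed sum of $O(m)$ products of $O(1)$ neighboring bits, and each product is a tree.
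\end{proof}

\subsection*{Estimation of one tree}
Extend a tree $\Psi$ to $p\in\mathbb C^I$ by the formula
\begin{equation}
\Psi(p)=\sum_{\text{leaves}}(\text{output at the leaf})\prod_{\alpha\text{ read as }1}p_\alpha\prod_{\alpha\text{ read as }0}(1-p_\alpha).
\label{eq:ext}
\end{equation}
For $p\in[0,1]^I$, this is the mean of $\Psi(b)$ when the $b_\alpha$ are independent Bernoulli variables with parameters $p_\alpha$. For such $p$, the products in (\ref{eq:ext}) sum to $1$. If $\epsilon\geq0$ is added to every factor, they sum to at most $(1+2\epsilon)^k$. Expanding the products, we obtain
\begin{equation}
|\Psi(p')-\Psi(p)|\leq e^{2k\epsilon}-1\qquad\text{for }p\in[0,1]^I,\ p'\in\mathbb C^I,\ \|p'-p\|_\infty\leq\epsilon.
\label{eq:stab}
\end{equation}

Fix a smooth function $\varphi:\R\to[0,1]$ equal to $0$ on $[-1/4,1/4]$ and to $1$ outside $(-1/2,1/2)$. Write $\varphi(z)=(\varphi(z_\alpha))_{\alpha\in I}$. Bernoulli bits with these parameters are almost surely admissible.

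Approximating every $\varphi(z_\alpha)$ with a precision that improves with $k$ would make the logarithm of the variance superlinear in $k$. The next lemma avoids this loss. It is inspired by the robust polynomials of \citet{BNRW} and \citet{Sherstov}, but allows the $z_\alpha$ to take intermediate values.

\begin{lmm}
\label{lmm:robust}
Let $\Psi$ be a tree of depth $k\geq2$. There is a statistic $\hat\Psi$, depending only on the $Z_\alpha$ for which $\alpha$ may be read by $\Psi$, such that for all $f\in\cF_B$,
$$|\E\hat\Psi-\Psi(\varphi(z))|\leq C/k\qquad\text{and}\qquad\E\hat\Psi^2\leq e^{Ck\Lambda}.$$
\end{lmm}
\begin{proof}
\emph{Step 1: one variable.} For each integer $q\geq1$ there are real functions $\varphi_q$ and $\hat\varphi_q$ such that, for real $t$ with $|t|\leq2B$ and $Z\sim\mathcal N(t,v)$,
\begin{equation}
|\varphi_q(t)-\varphi(t)|\leq Cq^{-8},\qquad\E\hat\varphi_q(Z)=\varphi_q(t),\qquad\E\hat\varphi_q(Z)^2\leq e^{Cq^2\Lambda}.
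\label{eq:uni}
\end{equation}
If $B<\infty$, Jackson's theorem gives a polynomial $\varphi_q$ of degree at most $q$ with the first property. It is uniformly bounded on $[-1,1]$, so its coefficients are at most $C^q$. Take $\hat\varphi_q(y)=\E\varphi_q(y+i\sqrt vW)$ with $W$ standard Gaussian. This is the Hermite estimator. It is unbiased, and its second moment is at most $(Cqv)^q$.

If $B=\infty$, write $1-\varphi(t)=\int g(\xi)e^{i\xi t}d\xi$ with $g$ in the Schwartz class, and take
$$\varphi_q(t)=1-\int_{-q}^qg(\xi)e^{i\xi t}d\xi,\qquad\hat\varphi_q(y)=1-\int_{-q}^qg(\xi)e^{i\xi y+v\xi^2/2}d\xi.$$
Then $|\hat\varphi_q|\leq Ce^{vq^2/2}$, and (\ref{eq:uni}) follows.

\emph{Step 2: truncation.} Let $J$ be the least integer with $256^J\geq k^2$, so that $4^J\leq4\sqrt k$. Put $\Delta_j=\varphi_{2^j}-\varphi_{2^{j-1}}$, and consider the polynomial
$$G(w_1,\dots,w_J)=\Psi\Big(\varphi_1(z)+\sum_{j=1}^Jw_j\Delta_j(z)\Big)=\sum_{\mathbf n\in\mathbb N^J}G_{\mathbf n}w^{\mathbf n}.$$
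By (\ref{eq:stab}) and (\ref{eq:uni}), $|G(1,\dots,1)-\Psi(\varphi(z))|\leq C/k$. For a large constant $C_1$, let
$$t_j=\lceil C_1k256^{-j}+3\log_2k\rceil,\qquad G^*=\sum_{\mathbf n:\ n_j\leq t_j\text{ for all }j}G_{\mathbf n}.$$
Group the multi-indices omitted from $G^*$ according to the largest $j$ for which $n_j>t_j$. To bound the $j$-th group, set $w_1=\dots=w_{j-1}=1$. If $|w_j|,\dots,|w_J|\leq2$, the argument of $\Psi$ is then within $C256^{-j}$ of $\varphi(z)$. Hence $|G|\leq\exp(Ck256^{-j})$ by (\ref{eq:stab}). Cauchy's inequalities in the variables $w_j,\dots,w_J$ show that the sum of the $j$-th group has modulus at most
$$\exp(Ck256^{-j})\sum_{n_j>t_j}\ \sum_{n_{j+1},\dots,n_J\geq0}2^{-n_j-\dots-n_J}\leq2^{J-t_j}\exp(Ck256^{-j})\leq2^Jk^{-3}.$$
Summing over $j$ gives $|G^*-\Psi(\varphi(z))|\leq C/k$.

\emph{Step 3: unbiased estimation of $G^*$.} Expand (\ref{eq:ext}). A term of $G^*$ is specified by a leaf and by an index $j(\alpha)\in\{0,\dots,J\}$ for each coordinate read on the way to that leaf. Its factor at $\alpha$ is $\varphi_1(z_\alpha)$ or $1-\varphi_1(z_\alpha)$ if $j(\alpha)=0$, and $\pm\Delta_{j(\alpha)}(z_\alpha)$ otherwise. Each $j\geq1$ is used at most $t_j$ times, so
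$$\sum_\alpha4^{j(\alpha)}\leq k+\sum_{j=1}^Jt_j4^j\leq Ck+C\sqrt k\log k\leq C_2k.$$
Since $\sum_{j\geq0}e^{-4^j}\leq1$, there are at most $e^{C_2k}$ terms for each of the at most $2^k$ leaves. Replace each factor by its unbiased estimator from Step 1, and let $\hat\Psi$ be the resulting sum. The factors of a term involve distinct, hence independent, variables $Z_\alpha$. Therefore $\E\hat\Psi=G^*$, and each term has $L^2$ norm at most $\exp(C\Lambda\sum_\alpha4^{j(\alpha)})\leq e^{Ck\Lambda}$. As $\Lambda\geq1$, the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lmm:trees} with $r=r'=\kappa$. Together with Lemma \ref{lmm:bits}, it gives $\beta_s(D_f)\lesssim m$. Thus the estimator $0$ suffices when $K$ is bounded. Otherwise take $k=\lfloor cK\rfloor\geq2$, with $c\leq1$ so small that the second moment bound in Lemma \ref{lmm:robust} is at most $m^{1/4}$. Put $\hat\beta_s=\sum_j\hat\Psi_j$.

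The number $\sum_j\Psi_j(\varphi(z))$ is an average of $\sum_j\Psi_j(b)$ over admissible vectors $b$. By Lemmas \ref{lmm:bits}--\ref{lmm:robust}, the bias of $\hat\beta_s$ is therefore $O(m/k)$ in the first case of the theorem and $O(mk^{-1/d})$ in the second. By (\ref{eq:Z}), trees that do not overlap have independent estimators, so
$$\operatorname{Var}\hat\beta_s\lesssim m\cdot k^d\cdot m^{1/4}\lesssim m^{3/2}.$$
Since $m^{3/4}\lesssim m/k$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:ph}]
Choose $h$ so that, in addition, $2\rho h\leq\eta R$. For admissible $b$, Lemma \ref{lmm:bits} gives
$$D_f^{(u-\eta)R}\subset P_b^{uR}\subset D_f^{(u+\eta)R}\subset D_f^{(u'-\eta)R}\subset P_b^{u'R}\subset D_f^{(u'+\eta)R}.$$
Hence the rank of $H_s(P_b^{uR})\to H_s(P_b^{u'R})$ lies in the interval of the statement, and so does any average of these ranks. Repeat the previous proof with $r=uR$ and $r'=u'R$.
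\end{proof}

\section{Proofs of Proposition \ref{prp:loc}, Theorem \ref{thm:lower} and Theorem \ref{thm:only}}
\label{app:lower}
Since $NR\geq1$, a set covered by $k$ cubes of side $R$ contains at most $Ck\lambda\sigma^2$ design points. We use this repeatedly.

\begin{proof}[Proof of Proposition \ref{prp:loc}]
Let $f_0$ be the indicator of a ball of radius $R$ in $[1/8,1/4]^d$. Let $f_1,\dots,f_M$ be obtained by adding one of $M\asymp m$ disjoint balls of radius $R$ in $[1/2,3/4]^d$. The chi-square divergence of the uniform mixture of the corresponding laws from the law under $f_0$ is at most $e^{C\lambda}/M$, which tends to $0$ if $c$ is small. For large $m$, the two error probabilities of any test thus sum to at least $2/3$. The claims follow, because $d_H(D_{f_j},D_{f_0})\geq1/4$ and $\beta_0(D_{f_j})\neq\beta_0(D_{f_0})$ for $j\geq1$.
\end{proof}

The other lower bounds use the method of two priors \citep{LNS,CaiLow} in the following form. Take $M$ disjoint boxes in $[0,1]^d$. In each box, let $\pi_0$ and $\pi_1$ be two priors on signals whose support lies in the box, at distance at least $R$ from its boundary. Let $p_0$ and $p_1$ be the resulting densities of the observations in the box.

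\begin{lmm}
\label{lmm:boxes}
Suppose that every sum of such signals, one for each box, belongs to $\mathcal G$, and that $\tau$ is additive over the boxes. Suppose that in each box
$$|\tau|\leq V,\qquad\int\tau\,d\pi_1-\int\tau\,d\pi_0=\Gamma,\qquad\int\frac{(p_1-p_0)^2}{p_0+p_1}\leq\delta.$$
Then $m\,\cR(\tau,\mathcal G)\geq\frac19|\Gamma|\min\big(M,\sqrt{M/\delta}\big)-V\sqrt M$.
\end{lmm}
\begin{proof}
Draw the boxes independently from $(1-t)\pi_0+t\pi_1$, with either $t=1/2$ or $t=1/2+u$, where $u=\frac12\min(1,(2M\delta)^{-1/2})$. In one box, the chi-square divergence of the second law of the observations from the first is at most $2u^2\delta\leq1/(4M)$. For all the observations it is at most $e^{1/4}-1$, so the total variation distance is at most $1/3$.

The prior means $\tau_0,\tau_1$ of $\tau$ differ by $uM|\Gamma|$. Hence every estimator satisfies $\E_0|\hat\tau-\tau_0|+\E_1|\hat\tau-\tau_1|\geq\frac23uM|\Gamma|$. Under each prior, the standard deviation of $\tau$ is at most $V\sqrt M$. One of the two Bayes risks is therefore at least $uM|\Gamma|/3-V\sqrt M$.
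\end{proof}

In our applications, the jump set in each box has reach at least $R$. Jump sets in different boxes are at distance at least $2R$, so their union also has reach at least $R$, and Betti numbers add.

\begin{proof}[Proof of Theorem \ref{thm:only}]
We encode the parity of $L\geq2$ switches in the topology of a domain, as \citet{MP} do for connectedness. Put $\Lambda=\log(e/\lambda)$. For $b\in\{0,1\}^L$ we construct a domain $A_b$, first at unit scale.

\emph{Construction for $d\geq3$.} By assumption, there is a least $j\in\{0,\dots,d-2\}$ with $a_j+a_{j+1}\neq0$. Let $F$ be a smooth compact domain in the unit ball of $\R^{d-1}$, namely a ball if $j=0$ and a tubular neighborhood of a $j$-sphere if $j\geq1$. By the K\"unneth formula and the minimality of $j$,
$$\tau_{\mathbf a}(S^1\times F)=a_j+a_{j+1}\neq0.$$
Consider the closed curve in $\R^2\times\{0\}$ made of two parallel segments of length $L$ and two half circles of radius $10$. Identify its normal spaces with $\R^{d-1}$, using the outer normal in the plane and the last $d-2$ coordinate vectors. Let $A_b$ be the set whose normal section at each point of the curve is $(2e+F)\cup(-2e+F)$, where the pair of unit vectors $\{\pm e\}$ is chosen as follows. Cut one of the two segments into $L$ unit pieces. If $b_i=1$, the pair makes a smooth half turn in the plane spanned by $e_1,e_2$ over the middle third of the $i$-th piece. Everywhere else it equals $\{\pm e_1\}$.

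A half turn exchanges the two strands. Thus $A_b$ is homeomorphic to two copies of $S^1\times F$ if $\sum b_i$ is even, and to one copy if $\sum b_i$ is odd. The boundary of $A_b$ is a $C^{1,1}$ hypersurface assembled from finitely many local models, so its reach is bounded below independently of $L$ and $b$.

\emph{Construction for $d=2$.} Here $a_0+a_1\neq0$. On the cylinder $\R\times(\R/2L\Z)$, draw $2L$ strands over $[0,L]$, starting at the integer heights. If $b_i=1$, all the strands move up smoothly by one unit over the middle third of $[i-1,i]$. Elsewhere they are horizontal. At both ends, join the heights $2j$ and $2j+1$ by a half circle, for every $j$. This gives $L$ closed curves if $\sum b_i$ is even, and a single closed curve if $\sum b_i$ is odd.

Map the picture to the plane by $(x,y)\mapsto(2L+x)e^{i\pi y/L}$. On $\{-1\leq x\leq L+1\}$ this map is bi-Lipschitz and has bounded second derivatives, uniformly in $L$. Let $A_b$ be the image of the closed $c$-neighborhood of the curves, for a small constant $c$. It consists of $L$ annuli or of one annulus, and the reach of its boundary is bounded below independently of $L$ and $b$.

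\emph{The two priors.} Dilate by $CR$, so that the reach is at least $R$. Let $\pi_0$ and $\pi_1$ be the laws of $\one_{A_b}$ for $b$ uniform among the even and the odd vectors. In the notation of Lemma \ref{lmm:boxes},
$$M\asymp m/L,\quad|\Gamma|\asymp V\asymp1\quad(d\geq3),\qquad\qquad M\asymp m/L^2,\quad|\Gamma|\asymp V\asymp L\quad(d=2).$$
The bit $b_i$ acts only on the $i$-th slab (or ring, if $d=2$), and these regions are disjoint. Let $q_{i,b_i}$ be the density of the observations in the $i$-th region, and $q$ the density of the other observations in the box. Then
$$p_0-p_1=2q\prod_{i=1}^L\frac{q_{i,0}-q_{i,1}}2,\qquad\text{so}\qquad\int\frac{(p_1-p_0)^2}{p_0+p_1}\leq\|p_1-p_0\|_1=2\prod_{i=1}^L\operatorname{TV}(q_{i,0},q_{i,1}).$$
Take $L=\max(2,\lceil C_3\log m/\Lambda\rceil)$, and let $W$ be standard Gaussian. If $d\geq3$, each factor is at most $\mathbb P(|W|\leq C\sqrt\lambda)\leq e^{-c\Lambda}$, because $\lambda\leq1$. If $d=2$, each factor is at most $C\sqrt{L\lambda}$. In this case $\lambda\leq\log^{-2}m$, so that $L\sqrt\lambda\leq2/\log m+C_3/\Lambda\to0$. For large $m$ the factor is then at most $\lambda^{1/4}\leq e^{-\Lambda/8}$.

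For $C_3$ large enough we can thus take $\delta=2/m$ in both cases. Since $M\leq m$ and $M\to\infty$, Lemma \ref{lmm:boxes} gives $m\,\cR\gtrsim|\Gamma|M\asymp m/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) By (\ref{eq:dual}), $\beta_s(D_f)=\tau_{\mathbf a}(A)$ on $\cS$, for a non-zero vector $\mathbf a$ with non-negative entries. As $d\geq2$, this vector is not a multiple of $((-1)^s)$, and Theorem \ref{thm:only} applies.

(ii) The argument is close to the lower bounds for sparsity estimation of \citet{CV}. In each of $M\asymp m$ boxes, place a domain $A$ of diameter $O(R)$ whose boundary has reach at least $R$ and satisfies $\beta_s(\partial A)>0$. A tubular neighborhood of an $s$-sphere will do. We use the signals $t\one_A$ with $t=0$ or $|t|\geq1$. The average of the observations over $A$ is sufficient for $t$, and has law $\mathcal N(t,v)$ with
$$v\geq c/\lambda\geq(c/K_0)\log m.$$

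Let $g_0$ be a real Schwartz function with $g_0(0)=1$ whose Fourier transform is supported in $[-1,1]$. For an integer $q\geq1$, put
$$g(t)=g_0(t)\prod_{0<k<q}\left(1-\frac{q^2t^2}{k^2}\right),\qquad\nu=\sum_{k\in\Z}(-1)^kg(k/q)\,\delta_{k/q}.$$
The finite signed measure $\nu$ is supported on $\{0\}\cup\{|t|\geq1\}$ and gives mass $1$ to $0$. By Poisson summation, its Fourier transform is supported within distance $1$ of the odd multiples of $\pi q$. It thus vanishes on $[-q,q]$, and in particular $\nu(\R)=0$.

Let $\zeta$ be a fixed smooth function supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Then $\nu*\mathcal N(0,v)=\nu*U$, where $U$ has Fourier transform $\widehat U(\xi)=(1-\zeta(\xi/q))e^{-v\xi^2/2}$. For $v\geq1$,
$$\|U\|_1\leq C\big(\|\widehat U\|_2+\|\widehat U'\|_2\big)\leq Ce^{-vq^2/16}.$$
Choose $q$, depending only on $K_0$ and $d$, so that this is at most $C/m$. Let $\pi_0$ and $\pi_1$ be the normalized positive and negative parts of $\nu$. Only the first charges $t=0$, so $|\Gamma|\asymp V\asymp1$. Moreover $\|p_1-p_0\|_1\lesssim1/m$. Lemma \ref{lmm:boxes} concludes.
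\end{proof}

\section{Proof of Theorem \ref{thm:chi}}
\label{app:chi}
We first show that the binary formula is exact for every choice of sample points in the windows $W_v$. This is a standard piecewise linear approximation argument, compare \citet{BW}.

For each $v$ with $W_v\subset[0,1]^d$, pick a design point $x_v\in W_v$. For the other vertices put $x_v=v$, a point that lies outside $A$. If $c_2$ is small, the piecewise affine map sending each $v$ to $x_v$ differs from the identity by a $\frac12$-Lipschitz map. It is therefore a bi-Lipschitz homeomorphism of $\R^d$. It carries $\mathcal T$ to a triangulation $\mathcal T'$ whose $d$-simplices have diameter and inradius of order $h$.

Let $\varrho$ be the signed distance to $\partial A$, so that $A=\{\varrho\leq0\}$. (The case $A=\emptyset$ is trivial.) Let $g$ be the piecewise affine interpolant of $\varrho$ on $\mathcal T'$. Then $|g-\varrho|\leq Ch$ everywhere. By the reach assumption, the normal segments of half-length $R/2$ fibre the tube $\{|\varrho|\leq R/2\}$, and $\nabla\varrho$ is $(C/R)$-Lipschitz there \citep{Federer}. Hence $\|\nabla g-\nabla\varrho\|\leq Ch/R$ on each $d$-simplex contained in this tube.

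If $c_1$ is small, it follows that $g$ is strictly increasing on each normal segment of half-length $R/4$, and that it has the sign of $\varrho$ where $|\varrho|\geq R/8$. It thus has a unique zero on each segment, which depends continuously on the segment. Sliding along the segments gives a homeomorphism between $\{g\leq0\}$ and $A$.

The set $\{g\leq0\}$ deformation retracts onto the subcomplex of $\mathcal T'$ spanned by the vertices where $g\leq0$. To see this, let the barycentric coordinates of the other vertices decrease linearly to zero, and renormalize. Since $g(x_v)\leq0$ exactly when $x_v\in A$, we obtain
\begin{equation}
\chi(A)=\sum_{S\in\mathcal T}(-1)^{\dim S}\prod_{v\text{ vertex of }S}\one_A(x_v).
\label{eq:chi}
\end{equation}

Now average (\ref{eq:chi}) over independent uniform choices of the design points $x_v$. Each factor $\one_A(x_v)$ is replaced by $\E Y_v$. The $Y_v$ are independent because the windows are disjoint, so $\E\hat\chi=\chi(A)$.

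Since $NR\geq C_0$, each window inside $[0,1]^d$ contains at least $c(NR)^d$ design points, and so $\E Y_v^2\leq1+C/\lambda\lesssim1/\lambda$. The estimator has $O(m)$ non-zero terms. Each has second moment $O(\lambda^{-(d+1)})$ and shares a vertex with $O(1)$ others. This gives the bound on the variance. Finally (\ref{eq:chi}) shows that $|\chi(A)|\lesssim m$, so the risk is also bounded by a constant. \qed

\section{Proof of Theorem \ref{thm:ell}}
\label{app:ell}
For a positive definite $d\times d$ matrix $Q$, put $E_Q=\{x:x^\top Qx\leq1\}$. On functions of a symmetric matrix, consider the differential operator
$$\Omega=\det\left(\frac{1+\delta_{ij}}2\,\frac{\partial}{\partial Q_{ij}}\right)_{1\leq i,j\leq d}.$$
It satisfies $\Omega\,e^{\operatorname{tr}(QY)}=\det(Y)\,e^{\operatorname{tr}(QY)}$ for symmetric $Y$, so it commutes with orthogonal changes of basis. Cayley's identity for symmetric matrices \citep{Garding,CSS} states that, on positive definite matrices and for real $t$,
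\begin{equation}
\Omega(\det Q)^t=t\left(t+\tfrac12\right)\cdots\left(t+\tfrac{d-1}2\right)(\det Q)^{t-1}.
\label{eq:cayley}
\end{equation}

\begin{lmm}
\label{lmm:cayley}
Let $J\geq0$ be an integer and let $\mathcal U$ be a non-empty open set of positive definite matrices. There is a finite signed measure $\nu$, with compact support in $\mathcal U$ and $\nu(\mathcal U)\neq0$, such that
$$\iint p(y)\prod_{i=1}^k\one_{E_Q}(u_i-y)\,dy\,\nu(dQ)=0$$
for all $1\leq k\leq d$, all $u_1,\dots,u_k\in\R^d$ and all polynomials $p$ of degree at most $2J$.
\end{lmm}
\begin{proof}
Take a non-zero smooth function $\psi\geq0$ with compact support in $\mathcal U$, and put
$$\nu(dQ)=(\det Q)^{J+1/2}\,(\Omega^{J+1}\psi)(Q)\,dQ.$$
Integrate by parts and apply (\ref{eq:cayley}) with $t=J+\frac12,\dots,\frac12$. All the factors are positive, so $\nu(\mathcal U)$ is a non-zero multiple of $\int\psi(Q)(\det Q)^{-1/2}dQ>0$.

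Let $\Phi(Q)$ denote the integral in $y$. As $k\leq d$, the points $u_i$ lie in an affine hyperplane. After a translation and a rotation, which only replace $p$ and $\psi$ by functions of the same kind, we may assume that $u_i=(u_i',0)$ with $u_i'\in\R^{d-1}$. Write
$$Q=\begin{pmatrix}Q_0&g\\ g^\top&q\end{pmatrix},\qquad S=q-g^\top Q_0^{-1}g=\frac{\det Q}{\det Q_0}.$$
For $y=(y',y_d)$, put $w=y'+y_dQ_0^{-1}g$ and $t=\sqrt S\,y_d$. Completing the square gives
$$(u_i-y)^\top Q(u_i-y)=(u_i'-w)^\top Q_0(u_i'-w)+t^2.$$
Therefore
$$\Phi(Q)=S^{-1/2}\iint p\big(w-tS^{-1/2}Q_0^{-1}g,\ tS^{-1/2}\big)\prod_{i=1}^k\one\big\{(u_i'-w)^\top Q_0(u_i'-w)+t^2\leq1\big\}\,dw\,dt.$$
Expand $p$ in powers of $tS^{-1/2}$. The odd powers integrate to zero, and the domain of integration depends on $Q$ only through $Q_0$. Hence
\begin{equation}
(\det Q)^{J+1/2}\,\Phi(Q)=\sum_{j=0}^JS^{J-j}P_j(g;Q_0),
\label{eq:weight}
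\end{equation}
where $P_j$ is a polynomial in $g$ of degree at most $2j$, whose coefficients are locally bounded measurable functions of $Q_0$.

Give weight $1$ to the entries of $g$ and weight $2$ to $q$. Then $S$ has weight $2$, and (\ref{eq:weight}) is a polynomial in $(g,q)$ of weight at most $2J$. On the other hand, apart from derivatives in $Q_0$, each monomial of $\Omega$ contains either one derivative in $q$ or two derivatives in $g$. The derivatives in $(g,q)$ of each monomial of $\Omega^{J+1}$ thus have total weight $2J+2$, and they annihilate (\ref{eq:weight}). Integrating by parts in $(g,q)$ only, with $Q_0$ fixed, we obtain $\int\Phi\,d\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
Lowering $\sigma$ cannot increase the minimax risk, since noise can be added to the data. We may therefore assume that $m\lambda^{d+1-\eta}\geq1$. Put
$$L=\lambda^{-\eta/d^2},$$
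so that $1\leq L^d\leq m^{1/4}$ and $L^d\lambda\leq\sqrt\lambda$. Fix $J$ with $4J\eta/d^2\geq d+1$. We measure lengths in units of $2R$.

Let $\mathcal U$ be a neighborhood of the identity so small that, for $Q\in\mathcal U$, the semi-axes of $E_Q$ are within $\eta/10$ of $1$ and $\partial E_Q$ has reach at least $1/2$. Let $\nu=\nu^+-\nu^-$ be given by Lemma \ref{lmm:cayley}, multiplied by a constant so that $|\nu|(\mathcal U)=1/2$. Fix a non-zero smooth function $\zeta:\R^d\to[0,1]$ supported in $[-1,1]^d$.

\emph{The two priors.} Given $Q$, define a random set $A$ as follows. Draw $y_0$ uniformly in $[0,4)^d$. Keep each point $y$ of the lattice $y_0+4\Z^d$ independently with probability $\zeta(y/L)$. Let $A$ be the union of the ellipsoids $y+E_Q$ over the points that are kept. These ellipsoids are at distance more than $1$ from each other, and they lie in the box $[-L-2,L+2]^d$, at distance more than $1/2$ from its boundary.

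Under $\pi_1$, draw $Q$ from the sub-probability measure $\nu^+$ and take the signal $\one_A$. With the remaining probability, take the zero signal. Define $\pi_0$ in the same way from $\nu^-$. The unit cube contains $M\asymp mL^{-d}$ disjoint copies of the box, and all the resulting signals belong to $\cS_\eta$. The expected number of ellipsoids given $Q$ does not depend on $Q$, so
$$|\Gamma|=|\nu(\mathcal U)|\,4^{-d}L^d\int\zeta\asymp L^d,\qquad V\lesssim L^d.$$

\emph{Correlations of order at most $d$.} For points $u_1,\dots,u_k$ in the box, let
$$\Delta_k(u_1,\dots,u_k)=\int f(u_1)\cdots f(u_k)\,(\pi_1-\pi_0)(df).$$
Clearly $|\Delta_k|\leq1$. Write $\one_A$ as a sum over the ellipsoids. Let $y$ be the center of the ellipsoid containing $u_1$, and $y+w_i$ the center of the one containing $u_i$, so that $w_1=0$. Averaging over $y_0$ and over the thinning gives
$$\Delta_k=4^{-d}\sum_{w_2,\dots,w_k\in4\Z^d}\iint\Bigg[\prod_{w\in\{w_1,\dots,w_k\}}\zeta\Big(\frac{y+w}L\Big)\Bigg]\prod_{i=1}^k\one_{E_Q}(u_i-w_i-y)\,dy\,\nu(dQ),$$
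where the product in brackets runs over the distinct values of the $w_i$.

Let $k\leq d$. Only $O(1)$ terms of the sum are non-zero, and in each of them $\|y-u_1\|\leq2$. The bracket does not depend on $Q$. On this ball, it differs from its Taylor polynomial of degree $2J$ at $u_1$ by $O(L^{-2J-1})$. By Lemma \ref{lmm:cayley}, applied to the points $u_i-w_i$, the Taylor polynomial contributes zero. Hence
\begin{equation}
\sup|\Delta_k|^2\lesssim L^{-4J}\leq\lambda^{d+1},\qquad1\leq k\leq d.
\label{eq:small}
\end{equation}

\emph{Distance between the observations.} Let $\phi$ be the density of pure noise in the box. Both priors give mass at least $1/2$ to the zero signal, so $p_0+p_1\geq\phi$. Write $\langle f,f'\rangle=\sum_if(x_i)f'(x_i)$, where $i$ runs over the design points of the box. There are at most $CL^d\lambda\sigma^2$ of them. Therefore, by (\ref{eq:small}),
\begin{align*}
\int\frac{(p_1-p_0)^2}{p_0+p_1}&\leq\int\frac{(p_1-p_0)^2}{\phi}=\iint e^{\langle f,f'\rangle/\sigma^2}(\pi_1-\pi_0)(df)\,(\pi_1-\pi_0)(df')\\
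&=\sum_{k\geq1}\frac1{k!\,\sigma^{2k}}\sum_{i_1,\dots,i_k}\Delta_k(x_{i_1},\dots,x_{i_k})^2\\
&\leq\sum_{k\geq1}\frac{(CL^d\lambda)^k}{k!}\sup|\Delta_k|^2\lesssim(L^d\lambda)^{d+1}.
\end{align*}
We can thus take $\delta=C(L^d\lambda)^{d+1}$ in Lemma \ref{lmm:boxes}, and then $M\delta\lesssim mL^{d^2}\lambda^{d+1}=m\lambda^{d+1-\eta}$.

Finally, $M\gtrsim m^{3/4}$ is large, and $\delta$ is small if $\lambda_0$ is small. The term $V\sqrt M$ in Lemma \ref{lmm:boxes} is then at most half of the main term. We conclude that
$$\cR(\chi(A),\cS_\eta)\gtrsim\frac{L^dM}m\min\big(1,(M\delta)^{-1/2}\big)\gtrsim\min\big(1,(m\lambda^{d+1-\eta})^{-1/2}\big),$$
which is the claimed bound.
\end{proof}
\end{document}
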